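# Beyond Gaussian Design: The Sharp Distribution-Free Risk Bound for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit noise, the minimax risk of linear regression from $n$ samples in dimension $d$ is at least $d/(n-d+1)$ for every covariate distribution. It equals $d/(n-d-1)$ for Gaussian covariates. The best constant in the denominator has remained unknown. We show that, as $n-d\to\infty$ and uniformly in $d\ge2$, the smallest risk over all covariate distributions is $d/(n-d+1-2d/n+o(1))$. The uniform distribution on the sphere attains it. The lower bound needs no independence of coordinates and no moments beyond the second. We prove it by decomposing an expected reciprocal along a martingale of subsample averages and applying a Welch-type inequality to each increment.

## 1 Introduction

The minimax risk of well-specified linear regression is known exactly. It is the expected trace of an inverse sample covariance matrix, and ordinary least squares (OLS) attains it (Mourtada, 2022). This quantity depends on the covariate distribution, or *design*. Bad designs make it infinite. We ask how small a good design can make it.

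Mourtada (2022) proved the lower bound $d/(n-d+1)$ for all designs, and noted that it nearly matches the Gaussian risk $d/(n-d-1)$. To our knowledge, no better distribution-free bound is known. His proof applies Jensen's inequality to a leverage score, so it is tight exactly when leverage is constant. Samples with constant leverage exist, and the value $d/(n-d+1)$ is attained if the covariates may depend on each other (Dereziński et al., 2022). An improvement must therefore show that *independent* sampling forces leverage to fluctuate, whatever the distribution.

We determine how large that fluctuation must be. Our results are:

- **The sharp constant.** We find the smallest risk to second order as $n-d\to\infty$, uniformly in $d\ge2$. The spherical design attains it (Theorem 1).
- **The order of the gap at every sample size.** For all $d\ge2$ and $n\ge d+2$, the smallest risk exceeds Mourtada's bound by an amount of order $d^2/(n(n-d)^2)$ (Corollary 1).
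- **The interpolation threshold.** For $d\ge2$, every design has infinite risk when $n\le d+1$. For bounded $n-d$ and large $d$, we improve the lower bound by an explicit constant factor (Proposition 5).

## 2 Preliminaries

Let $P$ be a distribution on $\mathbb R^d$ whose second moment matrix is finite and invertible. We observe $n$ independent covariates with law $P$. Each response is $\langle\beta,X\rangle+\varepsilon$, where $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le1$. The risk of an estimator is $\mathbb E\langle\hat\beta-\beta,X\rangle^2$ for a fresh $X\sim P$. Let $R_n=R_n(P)$ be the minimax risk over $\beta\in\mathbb R^d$ and the noise, and put
$$R^*_{n,d}=\inf_P R_n(P).$$
We call $P$ *nondegenerate* if every linear hyperplane has probability zero. A linear change of variables preserves $R_n$, so we assume $\mathbb E XX^\top=\mathrm{Id}$. The *spherical design* is the uniform distribution on the sphere of radius $\sqrt d$.

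Let $X,X_1,X_2,\dots$ be independent with a nondegenerate law $P$. For $k\ge d$, define
$$S_k=\sum_{i\le k}X_iX_i^\top,\qquad G_k=S_k^{-1},\qquad q_k(x,y)=x^\top G_ky,\qquad q_k(x)=q_k(x,x),$$
$$m_k=k-d+1,\qquad a_k=\frac{k+1}{m_k}=1+\frac d{m_k},\qquad m=m_n.$$
We write $G_I$ and $q_I$ for the same objects built from $(X_i)_{i\in I}$.

### 2.1 The Leverage Bound

**Proposition 1 (Mourtada, 2022).** *If $n<d$ or $P$ is degenerate, then $R_n=\infty$. Otherwise $R_n=\mathbb E\operatorname{tr}G_n=\mathbb E q_n(X)\ge d/m$.*

From now on $P$ is nondegenerate. The leverage of $X$ among $X,X_1,\dots,X_k$ is $q_k(X)/(1+q_k(X))$. The $k+1$ leverages are exchangeable and sum to $d$, so
$$\mathbb E\frac1{1+q_k(X)}=\frac1{a_k}.\tag{1}$$
Expanding the square below and using (1) gives the *gap* in Proposition 1:
$$\Gamma_k:=R_k-\frac d{m_k}=\mathbb E\,\frac{(q_k(X)-d/m_k)^2}{1+q_k(X)}.\tag{2}$$

## 3 Proposed Method

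Our main result identifies the smallest possible gap.

**Theorem 1 (Smallest minimax risk).** *As $m=n-d+1\to\infty$, uniformly over $d\ge2$,*
$$R^*_{n,d}=\frac dm+(2+o(1))\,\frac{d-1}{d+2}\cdot\frac{d^2}{nm^2}.$$
*The risk of the spherical design has the same expansion. In particular,*
$$R^*_{n,d}=\frac{d}{n-d+1-2d/n+o(1)}.$$

Thus the best design saves only $2(1-d/n)+o(1)$ observations over the Gaussian design. Sections 3.1–3.3 prove the lower bound in growing dimension. Section 3.4 treats the upper bound and fixed dimension.

### 3.1 Monotonicity of the Gap

We first record what one extra observation does (proof in Appendix A.1).

**Lemma 1 (Two-point identities).** *Let $R_k<\infty$ and $Y=X_{k+1}$. Put*
$$w_1=\frac{a_k}{1+q_k(X)},\qquad w_2=\frac{a_k}{1+q_k(Y)},$$
$$\rho^2=\frac{q_k(X,Y)^2}{(1+q_k(X))(1+q_k(Y))},\qquad r_k=\frac d{(k+1)m_{k+1}},$$
*and let $\nu(f)=\mathbb E[\rho^2f]/r_k$. Then $\nu(1)\ge1$, and*
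$$\nu\Big(\frac1{w_1}\Big)=1+\frac{m_km_{k+1}}d(\Gamma_k-\Gamma_{k+1}),$$
$$\nu\Big(\frac{w_1}{1-\rho^2}\Big)=\frac1{1-r_k},\qquad \nu\Big(\frac{w_2}{w_1}\Big)=1+\frac{m_{k+1}}d\Gamma_{k+1}.$$

**Proposition 2 (Monotone gap).** *For every $P$ and $k\ge d$, we have $\Gamma_k\ge\Gamma_{k+1}$.*

*Proof.* We may assume $R_k<\infty$. The function $u/\sqrt{1-u}$ is convex and increasing, and $\mathbb E\rho^2\ge r_k$. By the Cauchy–Schwarz and Jensen inequalities,
$$\nu\Big(\frac1{w_1}\Big)\,\nu\Big(\frac{w_1}{1-\rho^2}\Big)\ge\frac1{r_k^2}\Big(\mathbb E\frac{\rho^2}{\sqrt{1-\rho^2}}\Big)^2\ge\frac1{1-r_k}.$$
Hence $\nu(1/w_1)\ge1$, which is the claim. ∎

We may therefore replace $n$ by a slightly larger sample size $p+1$ of our choice.

### 3.2 Decomposing the Expected Reciprocal

Fix $p\ge d$ with $R_p<\infty$, and put $b=a_p$ and $a=a_{p+1}$. For $k\ge p+1$, let $\operatorname{avg}_I$ average over the $p$-element subsets of $\{1,\dots,k\}$. Let $\operatorname{avg}_J$ average over its $(p+1)$-element subsets. Define
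$$Z_k(x)=1+\operatorname{avg}_Jq_J(x),\qquad w_I(y)=\frac b{1+q_I(y)},\qquad\theta_k=\frac{p+1}{k+1},$$
$$W(x,y)=\operatorname{avg}_I w_I(y)\,q_I(x,y)^2,\qquad h(x)=b\big(\operatorname{avg}_Iq_I(x)-\operatorname{avg}_Jq_J(x)\big).$$
These functions depend only on $X_1,\dots,X_k$. Adding a point decreases $q$, so $h\ge0$. We abbreviate $Z_k(X)$ to $Z_k$.

**Lemma 2 (Reciprocal decomposition).** *We have*
$$\Gamma_{p+1}\ge a^2\sum_{k\ge p+1}\mathbb E\frac{(Z_k-Z_{k+1})^2}{Z_kZ_{k+1}^2},\qquad Z_k-Z_{k+1}=\frac{\theta_k}b\big(W(X,X_{k+1})-h(X)\big).$$

*Proof.* As for any U-statistic, $Z_{k+1}$ is the conditional expectation of $Z_k$ given $X$ and the unordered sample $\{X_1,\dots,X_{k+1}\}$. The identity
$$\frac1z-\frac1{z'}+\frac{z-z'}{z'^2}=\frac{(z-z')^2}{zz'^2}$$
then shows that the $k$-th summand equals $\mathbb EZ_k^{-1}-\mathbb EZ_{k+1}^{-1}$. By (1), $\mathbb EZ_{p+1}^{-1}=1/a$. By Jensen's inequality, $\mathbb EZ_k^{-1}\ge(a+\Gamma_{p+1})^{-1}\ge1/a-\Gamma_{p+1}/a^2$. Telescoping proves the first claim.

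A fraction $\theta_k$ of the subsets defining $Z_{k+1}$ contain $k+1$. With $y=X_{k+1}$, the Sherman–Morrison formula gives $q_{I\cup\{k+1\}}(x)=q_I(x)-w_I(y)q_I(x,y)^2/b$. Hence $Z_{k+1}=(1-\theta_k)Z_k+\theta_k(Z_k+h/b-W/b)$. ∎

### 3.3 The Lower Bound

When $w_I\approx1$, the kernel $W$ is close to an average of squared inner products. The next lemma shows that such a kernel cannot be close to a function of $x$ alone (proof in Appendix A.2).

**Lemma 3 (Averaged Welch bound).** *Let $(\xi_I)$ be a finite family of bounded measurable maps $\mathbb R^d\to\mathbb R^d$ with $\|\mathbb E\,\xi_I(X)\xi_I(X)^\top\|_{\rm op}\le\tau$. Let $K$ be a bounded symmetric kernel such that $K(x,y)-\operatorname{avg}_I\langle\xi_I(x),\xi_I(y)\rangle^2$ is positive semidefinite. Let $X,Y\sim P$ be independent, and let $\|f\|_{L^2(P)}\|g\|_{L^2(P)}\le H$. Then*
$$\big\|K(X,Y)-f(X)g(Y)\big\|_2\ge\sqrt2\,\big(v-2\tau^2-\tau\sqrt H\big),$$
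*where $v=\mathbb E\big(\operatorname{avg}_I\langle\xi_I(X),\xi_I(Y)\rangle\big)^2$.*

The factor $\sqrt2$ produces the constant 2 in Theorem 1. In our application, $v$ is approximately proportional to the variance of OLS averaged over subsamples. The Gauss–Markov theorem bounds that variance from below for every design.

Lemma 3 needs an operator norm bound, which $G_k$ does not satisfy. For $\lambda>0$, put
$$\tilde G_k=(S_k+\lambda\,\mathrm{Id})^{-1},\qquad D_k=G_k-\tilde G_k\succeq0.$$
Replacing $G_k$ by $\tilde G_k$ costs little at most sample sizes (proof in Appendix A.3).

**Lemma 4 (Ridge truncation).** *If $R_n<\infty$, then*
$$\sum_{k\ge n}\mathbb E\frac{|D_kX_{k+1}|^2}{1+q_k(X_{k+1})}\le\mathbb E\operatorname{tr}D_n\le\Gamma_n+\frac{\lambda a_nR_n}m.$$

Appendix A.4 combines these lemmas into the following bound.

**Theorem 2 (Distribution-free lower bound).** *There is an absolute constant $C$ such that, for all $n\ge d$ and all $P$,*
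$$\Gamma_n\ge\Big(2-C\min(d,m)^{-1/40}\Big)\frac{d^2}{(n+1)m^2}.$$

### 3.4 The Spherical Design and Fixed Dimension

The next two propositions are proved in Appendices A.5 and A.6.

**Proposition 3 (Spherical design).** *Let $d\ge2$ and $n\ge d+2$. For the spherical design, with $\ell=X_1^\top G_nX_1$,*
$$\Gamma_n=\frac{2d(d-1)}{nm(m-2)}-\frac{2n\operatorname{Var}(\ell)}{d(m-2)}.$$

**Proposition 4 (Fixed dimension).** *Fix $d\ge2$. For every sequence of designs $P_n$,*
$$\liminf_{n\to\infty}n^3\,\Gamma_n(P_n)\ge\frac{2d^2(d-1)}{d+2}.$$
*For the spherical design, $n^3\Gamma_n$ converges to this value.*

*Proof of Theorem 1.* It suffices to consider sequences with $m\to\infty$ along which $d$ either is constant or tends to infinity. Proposition 4 covers the first case. In the second, Theorem 2 and Proposition 3 give matching bounds. The last formula of the theorem follows by taking reciprocals. ∎

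**Corollary 1 (All sample sizes).** *There is an absolute $c>0$ such that, for all $d\ge2$ and $n\ge d+2$,*
$$c\,\frac{d^2}{nm^2}\le R^*_{n,d}-\frac dm\le\frac{2d(d-1)}{nm(m-2)}.$$

*Proof.* Proposition 3 gives the upper bound. Theorem 1 gives the lower bound when $m$ is at least an absolute constant $m_0$. If $m<m_0$, Proposition 2 gives $\Gamma_n\ge\Gamma_{n'}$ for $n'=d-1+m_0\le m_0n$, and we apply the bound at $n'$. ∎

### 3.5 The Interpolation Threshold

Proposition 1 gives the finite bounds $d$ and $d/2$ at $n=d$ and $n=d+1$. The risk there is in fact always infinite (proof in Appendix A.7). Let $\psi$ be the digamma function.

**Proposition 5 (Near interpolation).**

(a) *If $d\ge2$ and $n\le d+1$, then $R^*_{n,d}=\infty$.*

(b) *For fixed $m\ge3$,*
$$\liminf_{d\to\infty}\frac{R^*_{d+m-1,\,d}}d\ge\frac12e^{-\psi(m/2)}>\frac1m.$$

At $n=d+2$, part (b) raises the asymptotic lower bound from $d/3$ to more than $0.48\,d$. The Gaussian risk there is $d$.

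## 4 Related Work

**Distribution-free bounds.** Operator convexity of the inverse (Groves and Rothenberg, 1969) gives $R_n\ge d/n$. The Gaussian formula is classical; see Breiman and Freedman (1983). The closest work is Mourtada (2022), from which we take the minimax formula and the leverage identity (1).

**Dependent designs.** Volume-rescaled sampling from a nondegenerate isotropic law has $\mathbb EG_n=\mathrm{Id}/(n-d+1)$ (Dereziński et al., 2022). Theorem 1 gives the smallest possible cost of using independent samples instead.

**Random matrices.** Second-order spectral expansions are known for designs with independent coordinates (Bai and Silverstein, 2004). The Marchenko–Pastur law holds more generally, under concentration of quadratic forms (Yaskov, 2016). Minimizing over all $P$ allows neither hypothesis.

**Tools.** The reverse martingale of U-statistics is due to Hoeffding (1961) and Berk (1966). Averaging an estimator over subsamples is a form of bagging (Breiman, 1996). Lemma 3 adapts the fourth-moment inequalities of Welch (1974) and Sidel'nikov (1974) to averages of anisotropic kernels. Proposition 3 is a spherical version of the Stein–Haff calculation for Wishart matrices (Haff, 1979).

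## 5 Conclusion

When $n-d\to\infty$, the best distribution-free lower bound for least squares has denominator $n-d+1-2d/n+o(1)$. Its constant term moves from Mourtada's $+1$ in low dimension to the Gaussian $-1$ as $d/n\to1$. The spherical design attains the bound throughout this range.

**Future directions.** We do not know whether the spherical design is an exact minimizer for every $n\ge d+2$. It would also be useful to describe all designs that attain the expansion of Theorem 1.

**Limitations.** Theorem 1 is a second-order asymptotic statement about the well-specified model. When $n-d\ge2$ stays bounded, we determine the gap only up to absolute constants. We have not optimized the exponent in Theorem 2.

# Appendices

## A Proofs

### A.1 Two-Point Identities: Proof of Lemma 1

Stack $X,Y,X_1,\dots,X_k$ as the rows of an $N\times d$ matrix, where $N=k+2$. Let $\Pi$ be the projection onto the orthogonal complement of its column space. It has rank $m_{k+1}$.

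By the Woodbury formula, the leading $2\times2$ block of $\Pi$ is the inverse of
$$\begin{pmatrix}1+q_k(X)&q_k(X,Y)\\q_k(X,Y)&1+q_k(Y)\end{pmatrix}.$$
Hence the matrix $\Omega_{ij}=\Pi_{ij}/\sqrt{\Pi_{ii}\Pi_{jj}}$ is almost surely defined, and $\Omega_{12}^2=\rho^2$. It has trace $N$ and rank $m_{k+1}$, so $\|\Omega\|_F^2\ge N^2/m_{k+1}$. By exchangeability,
$$\mathbb E\rho^2\ge\frac{N^2/m_{k+1}-N}{N(N-1)}=r_k.$$

The Sherman–Morrison formula gives
$$1+q_{k+1}(X)=(1+q_k(X))(1-\rho^2).\tag{3}$$
Also $a_kr_k=d/(m_km_{k+1})=a_k-a_{k+1}$. Taking expectations in (3) gives $R_k-R_{k+1}=a_kr_k\,\nu(1/w_1)$, which is the first identity.

Taking reciprocals in (3) and using (1) gives
$$r_k\,\nu\Big(\frac{w_1}{1-\rho^2}\Big)=\frac{a_k}{a_{k+1}}-1=\frac{r_k}{1-r_k}.$$

Finally, $\sum_{j\le k+1}(X^\top G_{k+1}X_j)^2=q_{k+1}(X)$. The summands have the same law, and the last one equals $q_k(X,Y)^2/(1+q_k(Y))^2=\rho^2w_2/w_1$. Thus $r_k\,\nu(w_2/w_1)=R_{k+1}/(k+1)$, which is the third identity. ∎

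### A.2 Averaged Welch Bound: Proof of Lemma 3

Let $\Delta$ be the left side of the claim. Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of the operator on $L^2(P)$ with kernel $\operatorname{avg}_I\langle\xi_I(x),\xi_I(y)\rangle^2$. The eigenvalues of $K$ dominate them. The operator $K$ is at Hilbert–Schmidt distance $\Delta$ from an operator of rank at most one and norm at most $H$. By the Eckart–Young theorem and the triangle inequality,
$$\sum_{i\ge2}\mu_i^2\le\Delta^2,\qquad\mu_1\le H+\Delta.$$

Consider the space of families $A=(A_I)$ of symmetric matrices, with inner product $\operatorname{avg}_I\operatorname{tr}(A_IB_I)$. Put $\Psi(x)=(\xi_I(x)\xi_I(x)^\top)_I$. The operator $\mathcal M=\mathbb E\,\Psi(X)\otimes\Psi(X)$ has the same nonzero eigenvalues $\mu_i$. Define
$$\Lambda_{II'}=\mathbb E\,\xi_I(X)\xi_{I'}(X)^\top,\qquad(\mathcal TA)_I=\operatorname{avg}_{I'}\Lambda_{II'}A_{I'}\Lambda_{II'}^\top,\qquad u^2=\operatorname{avg}_{I,I'}\|\Lambda_{II'}\|_F^4.$$
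Expanding the square in $v$ gives $v=\operatorname{avg}_{I,I'}\|\Lambda_{II'}\|_F^2\le u$. By Cauchy–Schwarz, $\|\Lambda_{II'}\|_{\rm op}\le\tau$, and hence $\|\mathcal T\|_{\rm op}\le\tau^2$.

If $\Lambda$ has singular values $s_i$, the map $A\mapsto\Lambda A\Lambda^\top$ on symmetric matrices has singular values $s_is_j$ for $i\le j$. Therefore
$$\|\mathcal T\|_{\rm HS}^2\le\tfrac12\operatorname{avg}_{I,I'}\big(\|\Lambda_{II'}\|_F^4+\tau^2\|\Lambda_{II'}\|_F^2\big)\le\tfrac12(u+\tau^2/2)^2.$$

Since $\mathbb E\,\xi_I(X)^\top\Lambda_{II'}\xi_{I'}(X)=\|\Lambda_{II'}\|_F^2$, Jensen's inequality gives
$$\operatorname{tr}(\mathcal M\mathcal T)=\operatorname{avg}_{I,I'}\mathbb E\big(\xi_I(X)^\top\Lambda_{II'}\xi_{I'}(X)\big)^2\ge u^2.$$
Separating the top eigenvalue of $\mathcal M$ from the others, we obtain
$$u^2\le(H+\Delta)\tau^2+\Delta\|\mathcal T\|_{\rm HS}\le H\tau^2+\Delta\,\frac{u+2\tau^2}{\sqrt2}.$$
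If $u\le\tau\sqrt H$, the claim is trivial. Otherwise
$$u^2-H\tau^2\ge u(u-\tau\sqrt H)\ge(u+2\tau^2)(u-2\tau^2-\tau\sqrt H),$$
and the claim follows from $u\ge v$. ∎

### A.3 Ridge Truncation: Proof of Lemma 4

Write $y=X_{k+1}$. By the Sherman–Morrison formula,
$$\operatorname{tr}D_k-\operatorname{tr}D_{k+1}=\frac{y^\top G_k^2y}{1+y^\top G_ky}-\frac{y^\top\tilde G_k^2y}{1+y^\top\tilde G_ky}.$$
Let $g_i$ be the eigenvalues of $G_k$, and let $y_i$ be the coordinates of $y$ in an eigenbasis. Introduce an auxiliary variable $g$ that equals $g_i$ with probability $g_iy_i^2/(1+q_k(y))$, and equals $0$ otherwise. Write $\langle\cdot\rangle$ for its expectation, and put $u=1/(1+\lambda g)$.

The right side above equals $\langle g\rangle-\langle gu^2\rangle/\langle u\rangle$. Now $gu$ increases with $g$ and $u$ decreases, so Chebyshev's association inequality gives $\langle gu^2\rangle\le\langle gu\rangle\langle u\rangle$. Hence
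$$\operatorname{tr}D_k-\operatorname{tr}D_{k+1}\ge\langle g(1-u)\rangle\ge\langle g(1-u)^2\rangle=\frac{|D_ky|^2}{1+q_k(y)}.$$
Summing over $k$ proves the first inequality.

For the second, $\sum_{j\le n+1}X_j^\top\tilde G_{n+1}X_j=d-\lambda\operatorname{tr}\tilde G_{n+1}$. As in (1),
$$\mathbb E\frac1{1+X^\top\tilde G_nX}=\frac{m+\lambda\,\mathbb E\operatorname{tr}\tilde G_{n+1}}{n+1}\le\frac{1+\lambda R_n/m}{a_n}.$$
Jensen's inequality gives $1+\mathbb E\operatorname{tr}\tilde G_n\ge a_n(1-\lambda R_n/m)$. Subtract this from $1+\mathbb E\operatorname{tr}G_n=a_n+\Gamma_n$. ∎

### A.4 Distribution-Free Lower Bound: Proof of Theorem 2

Throughout, $C$ denotes an absolute constant that may change from line to line. Put $t=\min(d,m)^{-1/20}$. We may assume that $t$ is below a small absolute constant and that
$$\Gamma_n\le\frac{2d^2}{(n+1)m^2}=\frac{2d^2}{a_nm^3}\le\frac{2d}{m^2},$$
since otherwise there is nothing to prove. In particular $R_n\le Cd/m$ and $1+R_n\le Ca_n$. By (2), Cauchy–Schwarz and Proposition 2, every $k\ge n$ satisfies
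$$\mathbb E\big|q_k(X)-d/m_k\big|\le\sqrt{\Gamma_k(1+R_k)}\le Cd\,m^{-3/2}\le Ct^{10}d/m.\tag{4}$$

**Step 1: choice of the sample size.** Take $\lambda=t^3m/a_n$ and $\tau=1/\lambda$. The series in Lemma 4 is then at most $Ct^3d/m$. The nonnegative terms $\Gamma_k-\Gamma_{k+1}$, for $k\ge n$, sum to at most $2d/m^2$. By Markov's inequality, some integer $p\in[n,n+tm]$ satisfies both
$$\Gamma_p-\Gamma_{p+1}\le\frac{Cd}{tm^3},\qquad\mathbb E\frac{|D_pX|^2}{1+q_p(X)}\le\frac{Ct^2d}{m^2}.\tag{5}$$

We use the notation of Section 3.2 with this $p$. The ratios $m_p/m$, $a/a_n$ and $b/a_n$ are all $1+O(t)$. Put
$$\sigma^2=b^2r_p=\frac{bd}{m_pm_{p+1}},\qquad\eta=t^6,\qquad H=t^{-5}\sigma^2.$$
Since $a_n/d=1/d+1/m\le2t^{20}$, we have
$$\tau d/m\le Ct^{-3}\sigma^2,\qquad\tau^2\le Ct^{14}\sigma^2,\qquad2\tau^2+\tau\sqrt H\le Ct\sigma^2.\tag{6}$$
In Steps 2–5, fix $k\ge p+1$ and write $Y=X_{k+1}$.

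**Step 2: removing atypical leverages and large eigenvalues.** Fix a $p$-element set $I\subset\{1,\dots,k\}$. Lemma 1 applies to the sample indexed by $I$, with $w_1=w_I(X)$ and $w_2=w_I(Y)$. In its notation, $q_I(X,Y)^2=b^2\rho^2/(w_1w_2)$.

By (5), together with $r_p\le1/m$ and $\Gamma_{p+1}\le2d/m^2$, each of $\nu(1/w_1)$, $\nu(w_1)$ and $\nu(w_2/w_1)$ is at most $1+Ct^{19}$. Since $\nu(1)\ge1$, it follows that
$$\nu(1)\le1+Ct^{19},\qquad\nu\Big(\frac{(w_1-1)^2}{w_1}\Big)=\nu(w_1)+\nu\Big(\frac1{w_1}\Big)-2\nu(1)\le Ct^{19}.$$
By symmetry the same holds for $w_2$.

Let $\chi_I(x)=\mathbf 1\{|w_I(x)-1|\le\eta\}$ and $\chi=\chi_I(X)\chi_I(Y)$. We have $(w-1)^2/w\ge\eta^2/2$ whenever $|w-1|>\eta$. Therefore $\nu(\chi)\ge1-C\eta$.

Define
$$W^0(x,y)=(1-\eta)\operatorname{avg}_I\chi_I(x)\chi_I(y)\,q_I(x,y)^2.$$
Then $0\le W^0\le W$, and
$$\mathbb E(W-W^0)(X,Y)=\sigma^2\Big[\nu\Big(\frac1{w_1}\Big)-(1-\eta)\,\nu\Big(\frac\chi{w_1w_2}\Big)\Big]\le C\eta\sigma^2.\tag{7}$$
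Similarly, since $\nu(\chi w_2/w_1)\ge1-C\eta$,
$$\mathbb E\big[(w_2-\chi)^2q_I(X,Y)^2\big]=\sigma^2\Big[\nu\Big((1-\chi)\frac{w_2}{w_1}\Big)+\nu\Big(\chi\frac{(w_2-1)^2}{w_1w_2}\Big)\Big]\le C\eta\sigma^2.$$

Put $\tilde q_I(x,y)=x^\top\tilde G_Iy$. On $\{\chi_I(Y)=1\}$ we have $1+q_I(Y)\le2b$. Isotropy of $X$ and (5) then give
$$\mathbb E\big[\chi\,(q_I-\tilde q_I)(X,Y)^2\big]\le\mathbb E\big[\chi_I(Y)|D_IY|^2\big]\le Ct^2\sigma^2.$$
Combining the last two displays,
$$\big\|w_I(Y)q_I(X,Y)-\chi\,\tilde q_I(X,Y)\big\|_2\le Ct\sigma.\tag{8}$$

**Step 3: controlling the denominator.** Let
$$\mathcal A=\{x:Z_k(x)\le(1+t)a,\ h(x)\le H\}.$$
This set depends only on $X_1,\dots,X_k$. We have $\mathbb Eh(X)=b(R_p-R_{p+1})\le2\sigma^2$. Also $\mathbb E|Z_k-a|\le Ct^{10}a$ by (4) and the triangle inequality. Hence $\Pr(X\notin\mathcal A)\le Ct^5$.

If $X\in\mathcal A$, Lemma 2 gives $Z_{k+1}\le Z_k+H/b\le(1+2t)a$. Moreover, $(W-h)^2\ge(W^0-h)^2-2h(W-W^0)$. Using (7) and $H\eta=t\sigma^2$, we get
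$$a^2\,\mathbb E\frac{(Z_k-Z_{k+1})^2}{Z_kZ_{k+1}^2}\ge\frac{\theta_k^2}{(1+2t)^3ab^2}\big(V_k-Ct\sigma^4\big),\tag{9}$$
where
$$V_k=\mathbb E\big[(W^0(X,Y)-h(X))^2\,\mathbf 1_{\mathcal A}(X)\mathbf 1_{\mathcal A}(Y)\big].$$

The restriction to $\mathcal A$ changes $\tilde q_I$ little. By isotropy of $Y$, the inequality $\tilde G_I^2\preceq\tau G_I$, (4) and (6),
$$\mathbb E\big[\tilde q_I(X,Y)^2\mathbf 1_{\mathcal A^c}(X)\big]\le\tau\,\mathbb E\big[q_I(X)\mathbf 1_{\mathcal A^c}(X)\big]\le C\tau t^5d/m\le Ct^2\sigma^2.\tag{10}$$
The same bound holds with $\mathbf 1_{\mathcal A^c}(Y)$.

**Step 4: the Gauss–Markov bound.** For $j\le k+1$, let $c_j$ be the average of $\mathbf 1\{j\in J\}X^\top G_JX_j$ over all $(p+1)$-element sets $J\subset\{1,\dots,k+1\}$. Then $\sum_jc_jX_j=X$. The smallest squared norm of a coefficient vector with this property is $q_{k+1}(X)$. By exchangeability and Proposition 1,
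$$(k+1)\,\mathbb Ec_{k+1}^2\ge R_{k+1}\ge d/m_{k+1}.$$
The Sherman–Morrison formula gives $c_{k+1}=(\theta_k/b)\operatorname{avg}_Iw_I(Y)q_I(X,Y)$. Since $b/\theta_k=(k+1)/m_p$,
$$\mathbb E\big(\operatorname{avg}_Iw_I(Y)q_I(X,Y)\big)^2\ge\sigma_k^2:=\frac{d(k+1)}{m_p^2\,m_{k+1}}.\tag{11}$$
The ratio $(k+1)/m_{k+1}$ is nonincreasing in $k$, so $\sigma_k\le\sigma$.

**Step 5: the Welch bound.** Condition on $X_1,\dots,X_k$, and apply Lemma 3 with
$$\xi_I(x)=\sqrt{1-\eta}\;\mathbf 1_{\mathcal A}(x)\chi_I(x)\,\tilde G_I^{1/2}x,$$
$$K(x,y)=W^0(x,y)\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(y),\qquad f=h\mathbf 1_{\mathcal A},\qquad g=\mathbf 1_{\mathcal A}.$$
The maps $\xi_I$ and the kernel $K$ are bounded because $q_I\le2b$ on $\{\chi_I=1\}$. Isotropy gives $\mathbb E\,\xi_I\xi_I^\top\preceq\tilde G_I\preceq\tau\,\mathrm{Id}$. The kernel $q_I^2-\tilde q_I^2=(q_I-\tilde q_I)(q_I+\tilde q_I)$ is positive semidefinite by the Schur product theorem. So the hypotheses hold.

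Let $v$ be the resulting quantity in Lemma 3. By (8), (10), (11) and the triangle inequality in $L^2$,
$$\sqrt{\mathbb Ev}\ge\sqrt{1-\eta}\,(\sigma_k-Ct\sigma).$$
Hence $\mathbb Ev\ge\sigma_k^2-Ct\sigma^2$. Lemma 3, Jensen's inequality and (6) now give $\sqrt{V_k}\ge\sqrt2(\sigma_k^2-Ct\sigma^2)$. Therefore
$$V_k\ge2\sigma_k^4-Ct\sigma^4.\tag{12}$$

**Step 6: summation.** We have $\theta_k\sigma_k^2/b=d/(m_pm_{k+1})$ and $\theta_k\sigma^2/b\le d/m^2$. Keep the first $M=\lceil m/\sqrt t\,\rceil$ terms in Lemma 2. By Proposition 2, (9) and (12),
$$\Gamma_n\ge\Gamma_{p+1}\ge\frac1{(1+2t)^3a}\bigg(\frac{2d^2}{m_p^2}\sum_{k=p+1}^{p+M}\frac1{m_{k+1}^2}-CtM\frac{d^2}{m^4}\bigg).$$
The sum is at least $1/m_{p+2}-1/M\ge(1-C\sqrt t)/m$. Thus
$$\Gamma_n\ge(2-C\sqrt t)\,\frac{d^2}{a_nm^3}.$$
This is the claim, since $a_nm=n+1$. ∎

### A.5 Spherical Design: Proof of Proposition 3

Standard Gaussian vectors can be written as $s_iX_i$, where the $X_i$ are spherical and the scalars $s_i$ are independent of them with $\mathbb Es_i^2=1$. The map $S\mapsto\operatorname{tr}S^{-1}$ is convex. By Jensen's inequality, $R_n$ is at most the Gaussian risk $d/(n-d-1)$, so it is finite.

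For a smooth vector field $F$, the divergence theorem on the sphere of radius $\sqrt d$ reads
$$\mathbb E\operatorname{tr}\big[(\mathrm{Id}-XX^\top/d)\nabla F(X)\big]=\frac{d-1}d\,\mathbb E\,X^\top F(X).$$
Fix all observations except $X_i$, and take $F(X_i)=G_nX_i$. With $\ell_i=X_i^\top G_nX_i$, its Jacobian is $(1-\ell_i)G_n-G_nX_iX_i^\top G_n$. Therefore
$$\mathbb E\Big[(1-\ell_i)\operatorname{tr}G_n-X_i^\top G_n^2X_i-\frac{\ell_i-2\ell_i^2}d\Big]=\frac{d-1}d\,\mathbb E\ell_i.$$
Sum over $i$, using $\sum_i\ell_i=d$ and $\sum_iX_i^\top G_n^2X_i=\operatorname{tr}G_n$. This gives
$$(m-2)R_n=d-\frac{2n}d\,\mathbb E\ell^2=d-\frac{2d}n-\frac{2n}d\operatorname{Var}(\ell).$$
Divide by $m-2$ and subtract $d/m$. ∎

### A.6 Fixed Dimension: Proof of Proposition 4

Pass to a subsequence along which $n^3\Gamma_n(P_n)$ converges to its lower limit. We may assume this limit is finite. Isotropic laws form a tight family, so we may also assume that $P_n$ converges weakly to some $P_\infty$.

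Put $\hat\Sigma=S_n/n$ and $\Xi_n=\sqrt n(\hat\Sigma-\mathrm{Id})$. We have
$$\mathbb E\operatorname{tr}(\hat\Sigma+\hat\Sigma^{-1}-2\,\mathrm{Id})=nR_n-d=O(1/n),$$
so $\Xi_n$ is tight. Expanding $\hat\Sigma^{-1}$ gives
$$T_n:=n^{3/2}\big(q_n(X)-d/m\big)=\sqrt n\,(|X|^2-d)-X^\top\Xi_nX+o_{\Pr}(1).$$
By (2), $n^3\Gamma_n=\mathbb E[T_n^2/(1+q_n(X))]$. Since $q_n(X)\to0$ in probability, $T_n$ is tight. Hence $|X|^2\to d$ in probability. This convergence also holds in $L^1$, because $\mathbb E|X|^2=d$. Thus $P_\infty$ is isotropic and supported on the sphere of radius $\sqrt d$.

Condition on $X$, on the set of indices with $|X_i|^2>2d$, and on those observations. The remaining $n(1-o_{\Pr}(1))$ observations are independent and bounded, and their common law tends to $P_\infty$. Let $\Xi_n'$ be their conditionally centered contribution to $\Xi_n$. Then
$$T_n=B_n-X^\top\Xi_n'X+o_{\Pr}(1),$$
where $B_n$ is tight and is determined by the conditioning.

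By the Lindeberg central limit theorem, $(X,B_n,\Xi_n')$ converges in law, along a further subsequence, to some $(X,B,\Xi)$. Here $\Xi$ is a centered Gaussian matrix independent of $(X,B)$. Its covariance operator $\mathcal C$ is that of $XX^\top$ under $P_\infty$. Fatou's lemma gives
$$\liminf n^3\Gamma_n\ge\mathbb E(B-X^\top\Xi X)^2\ge\mathbb E(X^\top\Xi X)^2=\operatorname{tr}\mathcal C^2.$$
The operator $\mathcal C$ has trace $d^2-d$. It is supported on the traceless symmetric matrices, a space of dimension $(d-1)(d+2)/2$. By Cauchy–Schwarz,
$$\operatorname{tr}\mathcal C^2\ge\frac{2d^2(d-1)}{d+2},$$
which proves the lower bound.

For the spherical design, the ordinary central limit theorem shows that $T_n$ converges in law to $-X^\top\Xi X$. The leverage $\ell$ has the law of $q_{n-1}(X)/(1+q_{n-1}(X))$, so $n^{3/2}(\ell-d/n)$ has the same limit. By Fatou's lemma, $\liminf n^3\operatorname{Var}(\ell)\ge2d^2(d-1)/(d+2)$. Proposition 3 then yields
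$$\limsup n^3\Gamma_n\le2d(d-1)-\frac{4d(d-1)}{d+2}=\frac{2d^2(d-1)}{d+2}.\qquad∎$$

### A.7 Near Interpolation: Proof of Proposition 5

**(a)** The risk is nonincreasing in $n$, so take $n=d+1$. Condition on $X_4,\dots,X_{d+1}$, and project onto the plane orthogonal to these $d-2$ vectors. The projections of $X,X_1,X_2,X_3$ are independent, identically distributed, isotropic and nondegenerate. Since
$$q_n(x)=\min\Big\{|c|^2:\sum_ic_iX_i=x\Big\},$$
the value $q_n(X)$ is at least the corresponding value for the projected points. It therefore suffices to treat $d=2$ and $n=3$.

The disc of radius 2 has probability at least $1/2$. Divide it into $j$ equal sectors. By convexity, $X_1,X_2,X_3$ fall in a common sector with probability at least $1/(8j^2)$. On that event, testing $S_3$ on the unit normal to the sector's bisector gives $\lambda_{\min}(S_3)\le12\pi^2/j^2$. Thus $s\Pr(\operatorname{tr}G_3\ge s)$ does not tend to zero as $s\to\infty$. Hence $\mathbb E\operatorname{tr}G_3=\infty$.

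**(b)** Sidel'nikov (1974) proved that unit vectors $u_1,\dots,u_N\in\mathbb R^M$ satisfy
$$N^{-2}\sum_{i,j}\langle u_i,u_j\rangle^{2l}\ge\mathbb E\,\omega_1^{2l}\qquad(l=1,2,\dots),$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^M$. The matrix $\Omega$ of Appendix A.1 is the Gram matrix of such vectors, with $N=k+2$ and $M=m_{k+1}$. Hence $\mathbb E\rho^{2l}\ge\mathbb E\omega_1^{2l}-1/N$.

Take any sequence of designs with finite risk, and let $d\to\infty$ with $M$ fixed. Expanding the logarithm and applying Fatou's lemma gives
$$\liminf\mathbb E[-\log(1-\rho^2)]\ge\mathbb E[-\log(1-\omega_1^2)]=\psi\Big(\frac M2\Big)-\psi\Big(\frac{M-1}2\Big).$$

Fix $L>m$. Take logarithms in (3), and sum over the steps with $M=m+1,\dots,L$. At the final sample size $k$, where $m_k=L$, identity (1) and Jensen's inequality give $\mathbb E\log(1+q_k(X))\ge\log(d/L)$. Therefore
$$\liminf_{d\to\infty}\mathbb E\log\frac{1+q_n(X)}d\ge\psi(L/2)-\log L-\psi(m/2).$$
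As $L\to\infty$, the right side tends to $-\log2-\psi(m/2)$. Jensen's inequality now gives the stated bound on $R_n/d$. The strict inequality follows from $\psi(x)<\log x$. ∎
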